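# SIX VERTICES SUFFICE TO SHEPHERD A SHEAF

Claude

*Autonomous unpublished manuscript*

## Abstract

ShePHerD is a graph descriptor that computes persistence with coefficients in a cellular sheaf. Its main expressivity theorem provides two attributed graphs that it separates although RePHINE, SpectRe and edge-aware 1-WL cannot. The known proof uses two eight-vertex graphs, an isomorphism between their underlying cubic graphs, and a lemma on holonomy. We give a simpler proof from two colorings of a single graph with six vertices and eight edges. The baselines are read off a $2\times2$ table, and the cohomology is found by substitution in two unknowns. We also show that six vertices is the minimum, and that the new pair is separated by the feature-conditioned $SO(3)$ connection used in practice, which the original pair is not.

## 1 Introduction

Persistence diagrams supply graph neural networks with information about components and cycles. RePHINE (Immonen et al., 2023) adds attribute information to these diagrams, and SpectRe (Ji et al., 2025) adds Laplacian spectra. Anonymous (2026) introduces ShePHerD, which also replaces the constant coefficients by a sheaf. Theorem 3.7 of that paper states that this last step strictly increases expressive power.

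The original proof adds two different sets of red chords to a blue 8-cycle, and compares chord lengths to show that the results are not isomorphic. To handle SpectRe, it needs the two cubic graphs to become isomorphic once colors are erased, which it asserts without giving a map. To obtain vanishing cohomology, it uses a separate lemma identifying global sections with the fixed vectors of a holonomy group.

Our starting point is that *the two graphs can have the same edge set*. We take a square with triangles on two opposite sides, and recolor the square. There is then no hidden isomorphism to find. Each color forms two three-vertex paths, so it does not matter which color enters the filtration first. A section is determined by its values at the two triangle tips, so no holonomy is needed. The one cost is that the 1-WL induction tracks three vertex types instead of one. Table 1 lists the results. The proof of Theorem 3.1 uses only the definitions in Section 2.

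Table 1: Summary of results.

| Result | Reference |
|---|---|
| Six-vertex proof of the expressivity theorem | Theorem 3.1, Corollary 3.2 |
| No smaller pair exists | Proposition 3.3 |
| Separation by the feature-conditioned $SO(3)$ connection | Proposition 3.4 |
| Extension to filtrations that also read 1-WL colors | Proposition 3.5 |

**Related work.** The theorem is due to Anonymous (2026), whose proof is the only one we know. From it we keep the use of two edge colors, the level-by-level comparison of filtrations, and the transport $-1$ on blue edges. On a connected graph, this transport has a nonzero section exactly when the signed graph is balanced in the sense of Harary (1953). Our graphs are two double covers of one colored multigraph. Covers are a standard source of 1-WL equivalent pairs (Angluin, 1980; Bamberger, 2022), and twisting the edges between doubled vertices recalls Cai et al. (1992). Kiefer et al. (2015) classify the edge-colored graphs that 1-WL identifies; Proposition 3.3 is a small case of that theory, which we prove directly. Franco et al. (2026) separate a different descriptor from RePHINE using a star and a path. That pair cannot serve here, since SpectRe and 1-WL both distinguish it.

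## 2 Background

This section collects the definitions that the proofs use.

**Notation.** Graphs are finite and simple, with vertex attributes $x_v$ and edge attributes $z_{uv}$. Isomorphisms must preserve both. We write $P_3$ for the path on three vertices, and $\rho(C)$ for the multiset of nonzero Laplacian eigenvalues of a graph $C$, with attributes ignored.

### 2.1 Cellular Sheaves

An *orthogonal connection* of rank $d$ gives each oriented edge a *transport* $R_{u\to v}\in O(d)$, with $R_{v\to u}=R_{u\to v}^{\top}$. It defines a sheaf $\mathcal F$ whose coboundary is $(\delta y)_{uv}=y_v-R_{u\to v}y_u$, after one orientation of each edge is chosen. The space of *sections* is

$$H^0(G,\mathcal F)=\ker\delta=\{y\in(\mathbb R^d)^V:\ y_v=R_{u\to v}y_u\text{ on every edge}\},$$

and $H^1(G,\mathcal F)=\operatorname{coker}\delta$. The *trivial sheaf* has $d=1$ and $R\equiv1$.

### 2.2 Persistent Homology on Graphs

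**Filtrations.** An *attribute-induced filtration* consists of a function $f_V$ of the vertex attribute and a positive function $f_E$ of the edge attribute. We also allow $f_E$ to depend symmetrically on the attributes of the endpoints. The same functions are used on both graphs under comparison. The level $G^t$ contains all vertices and the edges with $f_E\le t$. Each vertex has decorations $\alpha(v)=f_V(x_v)$ and $\gamma(v)=\min_{e\ni v}f_E(e)$.

**RePHINE and SpectRe.** Insert the edges in increasing order of $f_E$. The SpectRe diagram is the multiset containing

- $(0,t,\alpha(v),\gamma(v),\rho(C))$ for each edge that merges two components at time $t$, where $v$ is the component representative that dies;
- $(1,t,0,0,\rho(C))$ for each edge that closes a cycle at time $t$;
- $(0,\infty,\alpha(v),\gamma(v),\rho(C))$ for each component $C$ of $G$, where $v$ is its surviving representative.

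In the first two cases, $C$ is the component of $G^t$ containing the edge. The rule for choosing representatives will not matter, because $\alpha$ and $\gamma$ will be constant. Deleting the last coordinate gives RePHINE.

**ShePHerD.** This descriptor takes its births and deaths from the sheaf cohomology of the levels $G^t$. It keeps RePHINE's decorations and uses the spectra of $\delta^\top\delta$ and $\delta\delta^\top$ in degrees 0 and 1. The spaces $H^0(G^t,\mathcal F)$ form a decreasing chain in $(\mathbb R^d)^V$, and one degree-0 class dies for each dimension lost. Hence exactly $\dim H^0(G,\mathcal F)$ degree-0 tuples have death time $\infty$.

### 2.3 The Weisfeiler–Leman Test

Edge-aware 1-WL starts from $\chi^{0}(v)=x_v$ and iterates

$$\chi^{k+1}(v)=\Big(\chi^k(v),\ \{\!\{(z_{uv},\chi^k(u)):u\in N(v)\}\!\}\Big).$$

It distinguishes two graphs if their multisets of $\chi^k$-values differ for some $k$.

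## 3 A Six-Vertex Separation

We first define the pair, then state the theorem and three complements. Appendix A proves the theorem, and Appendix B proves the complements.

### 3.1 The Separating Pair

Both graphs have the vertices $a,b,c,a',b',c'$, all with the same attribute. Their edges are red or blue, as listed in Table 2. The *letter* of a vertex is its name without the prime.

Table 2: The two graphs. Each cell consists of two disjoint paths that together cover all six vertices.

| | Red paths | Blue paths |
|---|---|---|
| $G_1$ | $c\,a\,b$ and $c'a'b'$ | $c\,b\,a'$ and $c'b'a$ |
| $G_2$ | $c\,a\,b'$ and $c'a'b$ | $c\,b\,a$ and $c'b'a'$ |

Both rows list the same eight edges. We call this common connected graph $\Gamma$.

```
          G1                        G2

      a ---B--- b'              a ---R--- b'
   R /|         |\ B         R /|         |\ B
    c R         R c'          c B         B c'
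   B \|         |/ R         B \|         |/ R
      b ---B--- a'              b ---R--- a'
```

Figure 1: Two colorings of $\Gamma$ (R is red, B is blue). They differ by exchanging the colors on the square.

### 3.2 Expressive Power

**Theorem 3.1** (Anonymous, 2026, Theorem 3.7). *There are non-isomorphic attributed graphs $G_1,G_2$ on which edge-aware 1-WL agrees, and on which RePHINE and SpectRe agree for every attribute-induced filtration, but whose ShePHerD diagrams differ for a non-trivial transport, with*

$$\dim H^0(G_1,\mathcal F)=0,\qquad \dim H^0(G_2,\mathcal F)=1.$$

As in the original proof, both graphs are connected, and one rule that reads only the edge color gives the transport on both. Since the trivial sheaf is also available, the theorem compares the descriptor families.

**Corollary 3.2.** *The family of ShePHerD descriptors with orthogonal connections is strictly more expressive than RePHINE and SpectRe.*

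### 3.3 Complements

**Size.** The number of vertices cannot be lowered, whatever attributes are allowed.

**Proposition 3.3.** *Edge-aware 1-WL distinguishes any two non-isomorphic attributed graphs with at most five vertices.*

**Feature-conditioned connection.** The trained models of Anonymous (2026) compute transports from vertex embeddings $h_v$ and a shared network $\phi$:

$$R_{u\to v}=\exp\operatorname{skew}\big(\phi(h_u,h_v,z_{uv})-\phi(h_v,h_u,z_{uv})\big)\in SO(3).\tag{1}$$

Here skew is a fixed linear identification of $\mathbb R^3$ with the skew-symmetric $3\times3$ matrices. The original theorem makes no claim about this parameterization. On its eight-vertex pair, any encoder bounded by edge-aware 1-WL makes $h$ constant, so (1) gives $R\equiv I$. In our pair, adjacent vertices have different colored degrees, which removes this obstacle.

**Proposition 3.4.** *There are a one-layer message-passing encoder and a two-layer network $\phi$ for which (1) gives $\dim H^0(G_1,\mathcal F)=0$ and $\dim H^0(G_2,\mathcal F)=1$ on the pair of Table 2.*

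**Refined filtrations.** Call a filtration *refined* if it is attribute-induced after each $x_v$ is replaced by a 1-WL color $\chi^k(v)$. The original pair defeats the baselines for this larger class too, since its 1-WL colors are constant. The pair of Table 2 does not: the red edges together with the edges at $c,c'$ form two triangles in $G_1$ and a hexagon in $G_2$. However, the same recoloring argument covers this class on eight vertices.

**Proposition 3.5.** *Theorem 3.1 also holds with refined filtrations in place of attribute-induced ones.*

## 4 Conclusion

The expressivity theorem for ShePHerD follows from recoloring four edges of a six-vertex graph. The resulting pair has the fewest possible vertices and is also separated by the connection used in the trained model.

**Limitations and future work.** Proposition 3.4 shows that separating parameters exist, but not that training finds them. We do not address the separation of the Paulus graphs, which Anonymous (2026) establishes numerically.

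## A Strict Expressivity

### A.1 Proof of Theorem 3.1

Take the graphs of Table 2.

*Edge-aware 1-WL agrees.* In either graph, each vertex lies on one red path spelled $cab$ and one blue path spelled $cba$. Its letter therefore determines its multiset of pairs (edge color, letter of neighbor). By induction, $\chi^k(v)$ is the same function of the letter of $v$ in both graphs. Each letter occurs twice in each graph, so the multisets agree.

*RePHINE and SpectRe agree.* Let $\lambda\le\mu$ be the filtration values of the two colors. The decoration $\alpha$ is constant, and $\gamma\equiv\lambda$ because every vertex meets both colors. If $\lambda=\mu$, the two filtered graphs are identical. Otherwise, in both graphs, level $\lambda$ is two copies of $P_3$ and level $\mu$ is $\Gamma$. Both SpectRe diagrams are then

$$(0,\lambda,\alpha,\lambda,\rho(P_3))\times4,\quad(0,\mu,\alpha,\lambda,\rho(\Gamma)),\quad(0,\infty,\alpha,\lambda,\rho(\Gamma)),\quad(1,\mu,0,0,\rho(\Gamma))\times3,$$

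and the RePHINE diagrams are their projections.

*ShePHerD separates.* Put $R=+1$ on red edges and $R=-1$ on blue edges. Write $y_c=s$ and $y_{c'}=t$. In both graphs, the section equations on the edges at $c$ and $c'$ say

$$y_a=s,\qquad y_b=-s,\qquad y_{a'}=t,\qquad y_{b'}=-t.$$

In $G_1$, the red edges $ab$ and $a'b'$ force $s=t=0$. In $G_2$, the equations on the blue edges $ab$ and $a'b'$ already hold, and the red edges $ab'$ and $a'b$ both say $t=-s$. So the dimensions of $H^0$ are $0$ and $1$, and only the diagram of $G_2$ has a degree-0 tuple with death time $\infty$. An isomorphism would preserve colors and hence sections, so $G_1\not\cong G_2$. □

### A.2 Proof of Corollary 3.2

For the trivial sheaf, sections are the functions constant on components. An entering edge thus kills a degree-0 class if it merges two components, and otherwise creates a degree-1 class. These are RePHINE's events, and they receive RePHINE's decorations. Moreover, $\delta^\top\delta$ is the graph Laplacian, and $\delta\delta^\top$ has the same nonzero eigenvalues. So ShePHerD with the trivial sheaf is SpectRe, as Anonymous (2026) observes, and it separates every pair that either baseline does. Theorem 3.1 gives strictness. □

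## B Proofs of the Complements

### B.1 Proof of Proposition 3.3

Suppose the test does not distinguish $G$ and $H$, which have at most five vertices. Label each pair of distinct vertices by its edge attribute, or by a new symbol if it is a non-edge. Run the refinement on $G\sqcup H$ until the partition is stable. Corresponding classes of $G$ and $H$ have equal sizes and vertex attributes. For classes $X,Y$ and a label $z$, every vertex of $X$ has the same number of $z$-partners in $Y$, and this number is the same in both graphs. For the non-edge label, this follows by subtraction.

A *block* is the set of pairs inside one class or between two classes. Call it *mixed* if it carries more than one label. Between distinct classes $X$ and $Y$, the number of pairs with a given label is divisible by both $|X|$ and $|Y|$. The block is therefore not mixed if these sizes are coprime. The block inside a class of size at most three is not mixed either, since a regular graph of that order is empty or complete. So there is at most one mixed block, of one of the following types.

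- *Between two classes of size two.* Its labels are the two perfect matchings, and a transposition in one class exchanges them.
- *Inside a class of size four.* Each label is a union of some of the three perfect matchings of $K_4$, their number being its degree. Vertex permutations permute these three matchings arbitrarily.
- *Inside a class of size five.* Each label has even degree, so the labels are two complementary 5-cycles.

In each case, some class-preserving bijection $V(G)\to V(H)$ preserves the labels of the mixed block. Every class-preserving bijection preserves the labels of the unmixed blocks. Hence $G\cong H$. □

### B.2 Proof of Proposition 3.4

Let $h_v$ be the pair (red degree, blue degree), obtained by summing one-hot edge attributes. It equals $(2,1)$, $(1,2)$ and $(1,1)$ on the letters $a$, $b$ and $c$. Let $P$ be the half-turn about $e_1$ and $Q$ a quarter-turn about $e_3$. Being rotations, both are exponentials of skew-symmetric matrices.

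Only eight inputs to $\phi$ occur in the two graphs. Prescribe

$$\exp\operatorname{skew}\phi(h_a,h_b,\text{red})=P,\qquad\exp\operatorname{skew}\phi(h_a,h_b,\text{blue})=Q,$$

and $\phi=0$ on the other six. A two-layer ReLU network attains these values: project the eight inputs injectively to a line and interpolate piecewise linearly.

The edges at $c$ and $c'$ have identity transport. So a section takes one value $s\in\mathbb R^3$ on $a,b,c$ and one value $t\in\mathbb R^3$ on $a',b',c'$. The square imposes

$$G_1:\quad Ps=s,\quad Pt=t,\quad Qs=t,\quad Qt=s,$$

$$G_2:\quad Qs=s,\quad Qt=t,\quad Ps=t,\quad Pt=s.$$

In $G_1$ we get $s,t\in\mathbb Re_1$ and $t=Qs\in\mathbb Re_2$, so $s=t=0$. In $G_2$ the solutions are exactly $s\in\mathbb Re_3$ with $t=-s$. □

### B.3 Proof of Proposition 3.5

Take the vertex set $\mathbb F_2^3$ with constant attributes, and join $v$ to $v+g$ for each step $g\in\{100,110,010,001\}$. This graph is connected. In $G_1$, color the first two steps red and the last two blue. In $G_2$, exchange the colors. Any two steps span a plane, so each color forms two disjoint 4-cycles covering all vertices.

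Every vertex meets two edges of each color, so all vertices of both graphs share one 1-WL color in every round. A refined filtration therefore has constant $\alpha$ and $\gamma$, and one value for each edge color. If these two values are equal, the filtered graphs are identical. Otherwise, both filtrations pass through two 4-cycles, with six merges and two cycle births. Both then reach the common underlying graph, with one merge and seven cycle births. The SpectRe and RePHINE diagrams thus agree.

Put $R=+1$ on red edges and $R=-1$ on blue edges. In $G_1$, each triangle $v,\ v+100,\ v+110$ has exactly one blue edge, so every section satisfies $y_v=-y_v$ and vanishes. In $G_2$, the blue edges are exactly those that change the first coordinate $v_1$. So $y$ is a section precisely when $(-1)^{v_1}y_v$ is constant. The dimensions are $0$ and $1$, and separation and non-isomorphism follow as in Appendix A.1. □
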